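\documentclass[preprint,authoryear,11pt]{elsarticle}

\usepackage{amsthm,amsmath,amssymb,mathrsfs}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\bftheta}{\boldsymbol{\theta}}
\newcommand{\thI}{\boldsymbol{\theta}_{\mathrm{I}}}
\newcommand{\bftau}{\boldsymbol{\tau}}
\newcommand{\Euler}{\mathrm{e}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\T}{{}^{\mathsf{T}}}
\newcommand{\osq}{^{\otimes2}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Var}{\mathcal{V}}
\newcommand{\FIM}{\mathscr{I}}
\newcommand{\TheRest}{\mathscr{O}}
\newcommand{\Corr}{\mathscr{R}}
\newcommand{\ord}{\mathrm{o}}

\begin{document}

\begin{frontmatter}

\title{A short derivation of the asymptotic information matrix for processes of
Ornstein-Uhlenbeck type}
\author{Claude}
\date{Autonomous unpublished manuscript}

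\begin{abstract}
Lacko (2013) stated the asymptotic form of the Fisher information matrix for the equation
$\dif X(t)=[a(t)+b(t)X(t)]\dif t+\sigma(t)\dif W(t)$ when the sampling times fill a bounded
interval. We derive this form from a single differentiation of the likelihood and the convergence
of local averages, with no Taylor expansion. The original statement omits a constant term in the
row and column of the volatility parameter; we give a counterexample and find the missing term.
All other entries, including those that define the ultimate efficiency of a design, are proved as
stated, with no continuity assumption on the coefficients.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider the solution of the linear It\=o equation
\begin{equation}\label{eqn:MODEL}
\dif X(t)=[a_{\bftheta_1,\bftheta_2,\theta_3}(t)+b_{\bftheta_2,\theta_3}(t)X(t)]\dif t
+\sigma_{\theta_3}(t)\dif W(t),\qquad X(0)=X_0,
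\end{equation}
where $W$ is a Wiener process and $X_0$ is not random. A design $\bftau=(t_1,\ldots,t_n)$ lists
the times $t_1<\cdots<t_n$ at which $X$ is recorded. They lie in $\calD=[T_*,T^*]$, with
$0<T_*<T^*$. The unknown parameter $\bftheta$ consists of
$\thI=(X_0,\bftheta_1\T,\bftheta_2\T)\T$ and the scalar $\theta_3$. We write $\FIM(\bftau)$ for
the Fisher information matrix of the recorded values at a fixed point $\bftheta^*$.

The main theorem of \citet[Theorem~3]{LACKO_2013} concerns designs $\bftau^{(n)}$ that contain both
ends of $\calD$ and whose largest gap tends to zero. It asserts that
\begin{equation}\label{eqn:CLAIM}
\FIM(\bftau^{(n)})-\FIM_\infty-\TheRest(\bftau^{(n)})\to\0.
\end{equation}
The two explicit matrices $\FIM_\infty$ and $\TheRest$ are recalled in \eqref{eqn:LIMIT} and
\eqref{eqn:REST}. The $\thI\thI$ block of $\FIM_\infty$ is the benchmark in the definition of
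ultimate efficiency, and $\TheRest$ accounts for the growing information about $\theta_3$. All our
references are to the arXiv preprint; we have not compared it with the later journal version.

We give a shorter proof, which also shows that the statement needs a correction.
Assertion \eqref{eqn:CLAIM} is true outside the blocks $\bftheta_2\theta_3$, $\theta_3\bftheta_2$
and $\theta_3\theta_3$, but \emph{in these blocks it is false in general}, even for analytic
coefficients. Section~\ref{sec:INFORMATION} contains a counterexample, and
Theorem~\ref{thm:MAIN} in Section~\ref{sec:ASYMPTOTICS} gives the correct limit of the whole
matrix.

We keep the hypotheses of \citet{LACKO_2013}: $a$, $b$ and $\sigma^2$ are integrable in $t$ and
differentiable in $\bftheta$, and $\sigma>0$ almost everywhere. We also assume two things that are
used there tacitly. The integral in $\FIM_\infty$ is finite, and the integrals in
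\eqref{eqn:BMQ} below may be differentiated in $\bftheta$ under the integral sign. The latter
holds, for instance, if the gradients of $a$, $b$ and $\sigma^2$ have an integrable bound near
$\bftheta^*$. For the limit in the three exceptional blocks, and only there, we require
$\partial\ln\sigma^2/\partial\theta_3$ to be absolutely continuous in $t$. We show that otherwise
this limit need not exist.

The original argument, the only one we know for the full matrix, starts from a chain rule for the
information in a Markov process. It then rearranges the second moments of the gradients of the
conditional means and expands them in the sampling step. Here we centre and rescale the process
before differentiating. The score is then a linear combination of uncorrelated variables with
non-random coefficients, so the information of every design can be read off exactly
(Proposition~\ref{prop:EXACT}). The resulting formula is made of local averages, and the only
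limit theorem needed is that local averages of a function converge to it
(Lemma~\ref{lem:AVERAGES}). The chain rule, the moment identities and the Taylor remainders all
drop out.

The tools are classical, and the closest earlier work falls into two groups. The first deals with
parameters that enter the mean only. Our rescaling is the representation of \citet{DOOB_1949},
which \citet{DPZ_2016,DKZ_2017} applied to design problems with a known covariance kernel. For
such problems Proposition~\ref{prop:EXACT} reduces to a formula of \citet{HS_2009}, and
\citet{LACKO_2012} found the information in the whole path when the mean-reversion speed is known.
Reading the information of a design as the squared norm of a projection is an idea of
\citet{SY_1966}; the corresponding sums of squared difference quotients go back to
\citet{RIESZ_1910}.

The second group deals with likelihoods of sampled processes. Writing a Gaussian likelihood in
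terms of innovations is standard; see \citet{SCHWEPPE_1965}. For time-homogeneous diffusions,
small-step expansions of the joint information about drift and volatility can be found in
\citet[Section~6]{CC_2011}, and we claim no novelty for the correction term when the coefficients
are constant. None of the results just cited is assumed in our proofs.

Our {\it notation} is as follows. A dot is the gradient in $\bftheta$ at $\bftheta^*$, taken as a
column, and a prime is the derivative in $t$. For a vector $x$ we put $x\osq=xx\T$. Given a design,
we set $t_0=0$ and write $g_i=g(t_i)$ and $\Delta g_i=g_i-g_{i-1}$ for any function $g$ of time.
The largest gap is $\|\bftau\|=\max_{i\geq2}\Delta t_i$. Expectation and variance are $\E$ and
$\Var$.

\section{Model with independent increments}\label{sec:MODEL}

Put
\begin{equation}\label{eqn:BMQ}
B(t)=\int_0^tb,\qquad
M(t)=\Euler^{B(t)}\Big(X_0+\int_0^t\Euler^{-B}a\Big),\qquad
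q(t)=\int_0^t\Euler^{-2B}\sigma^2 .
\end{equation}
The product rule applied to $\Euler^{-B}X$ gives
\begin{equation}\label{eqn:Y}
Y(t):=\Euler^{-B(t)}[X(t)-M(t)]=\int_0^t\Euler^{-B}\sigma\,\dif W .
\end{equation}
Thus $Y$ is a centred Gaussian process with independent increments. Its variance $q$ is continuous
and strictly increasing. In particular, $\E[X(t)]=M(t)$ and
$V(t):=\Var[X(t)]=\Euler^{2B(t)}q(t)$.

We shall use the vector functions
\begin{equation*}
h=\Euler^{-B}\dot M,\qquad s=\frac{\partial\ln\sigma^2}{\partial\bftheta},\qquad k=s-2\dot B .
\end{equation*}
The $\thI$-components of $s$ are zero. Differentiating \eqref{eqn:BMQ} in $\bftheta$ gives
$h=\dot B\Euler^{-B}M+\dot X_0+\int_0^t\Euler^{-B}(\dot a-\dot Ba)$. Hence $h$, $\dot B$ and
$\dot q$ are absolutely continuous, and almost everywhere
\begin{equation}\label{eqn:DERIVATIVES}
h'=\Euler^{-B}(\dot a+\dot bM),\qquad \dot B'=\dot b,\qquad \dot q'=kq' .
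\end{equation}

\section{Fisher information matrix of a finite design}\label{sec:INFORMATION}

By \eqref{eqn:Y}, the variance of $X(t_i)$ given $X(t_{i-1})$ is $\Euler^{2B_i}\Delta q_i$. The
gradient of its logarithm is
\begin{equation}\label{eqn:ELL}
\ell_i=2\dot B_i+\frac{\Delta\dot q_i}{\Delta q_i}
=2\dot B_i+\frac{1}{\Delta q_i}\int_{t_{i-1}}^{t_i}k\,\dif q .
\end{equation}

\begin{proposition}\label{prop:EXACT}
For every design, with $\Delta h_1$ read as $h_1$,
\begin{equation}\label{eqn:EXACT}
\FIM(\bftau)=\sum_{i=1}^n\left[
\frac{(\Delta h_i)\osq+q_{i-1}(\Delta\dot B_i)\osq}{\Delta q_i}+\frac12\ell_i\osq\right].
\end{equation}
\end{proposition}

\begin{proof}
The variables $Z_i=\Delta Y_i/\sqrt{\Delta q_i}$ are independent and standard normal. Up to a
constant, the log-likelihood of $X(t_1),\ldots,X(t_n)$ is therefore
\begin{equation*}
L=-\frac12\sum_{i=1}^n\left[\ln(\Euler^{2B_i}\Delta q_i)+\frac{(\Delta Y_i)^2}{\Delta q_i}\right].
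\end{equation*}
With the observations held fixed, $\dot Y_i=-h_i-\dot B_iY_i$ for $i\geq1$, while $Y_0=0$ for all
$\bftheta$. So $-\Delta\dot Y_i=\Delta h_i+Y_{i-1}\Delta\dot B_i+\dot B_i\Delta Y_i$, and the score
is
\begin{equation*}
\dot L=\sum_{i=1}^n\left[\frac{\Delta h_i}{\sqrt{\Delta q_i}}\,Z_i
+\frac{\Delta\dot B_i}{\sqrt{\Delta q_i}}\,Y_{i-1}Z_i+\frac{\ell_i}{2}\,(Z_i^2-1)\right].
\end{equation*}
The variables $Z_i$, $Y_{i-1}Z_i$ and $Z_i^2-1$ have mean zero given $Z_1,\ldots,Z_{i-1}$, so those
with different indices are uncorrelated. Those with the same index are uncorrelated because
$Y_{i-1}$ is centred and independent of $Z_i$, and $Z_i$ is symmetric. Their variances are $1$,
$q_{i-1}$ and $2$. Hence $\FIM(\bftau)=\E[\dot L\osq]$ is given by \eqref{eqn:EXACT}.
\end{proof}

We can now test \eqref{eqn:CLAIM}. Let $\dif X(t)=\Euler^{\theta_3t/2}\dif W(t)$, with $\theta_3$
the only unknown and $\theta_3^*=0$. Then $q(t)=s(t)=t$ and $\ell_i=(t_{i-1}+t_i)/2$, so
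\begin{equation}\label{eqn:COUNTEREXAMPLE}
\FIM(\bftau)=\frac18\sum_{i=1}^n(t_{i-1}+t_i)^2 .
\end{equation}
Definitions \eqref{eqn:LIMIT} and \eqref{eqn:REST} below give $\FIM_\infty=T_*^2/8$ and
$\TheRest(\bftau)=\frac12\sum_{i\geq2}t_i^2$. The left side of \eqref{eqn:CLAIM} is thus
\begin{equation*}
-\frac18\sum_{i=2}^n(3t_i+t_{i-1})\Delta t_i\to-\frac{(T^*)^2-T_*^2}{4}\neq0 .
\end{equation*}

We add a remark on Theorem~2 of \citet{LACKO_2013}, which says that an $n$-point design with repeated
times is Loewner dominated by one with $n$ distinct times. To see this, replace the repetitions by
new times. The old score is a conditional expectation of the new one, and so has a smaller
covariance matrix. Existence of an optimal design does not follow, however: for $n\geq2$ one can
always increase \eqref{eqn:COUNTEREXAMPLE} by moving $t_1$ towards $t_2$.

\section{Asymptotic information and ultimate efficiency}\label{sec:ASYMPTOTICS}

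In our notation the two matrices in \eqref{eqn:CLAIM} are
\begin{align}
\FIM_\infty&=\frac{\dot M(T_*)\osq}{V(T_*)}+\frac12\,\frac{\dot V(T_*)\osq}{V(T_*)^2}
+\int_\calD\frac{(\dot a+\dot bM)\osq+V\,\dot b\osq}{\sigma^2}\,\dif t,\label{eqn:LIMIT}\\
\TheRest(\bftau)&=\frac12\sum_{i=2}^ns_i\osq .\label{eqn:REST}
\end{align}
From now on $\bftau^{(n)}$ is any sequence of designs with $t_1=T_*$, $t_n=T^*$ and
$\|\bftau^{(n)}\|\to0$. We drop the index $n$ from the design points and call
$J_i=(t_{i-1},t_i]$, $2\leq i\leq n$, the cells. Let $P_n\phi$ be the step function whose value on
$J_i$ is the average $(\Delta q_i)^{-1}\int_{J_i}\phi\,\dif q$.

\begin{lemma}\label{lem:AVERAGES}
If $p\in\{1,2\}$ and $\phi\in L^p(\calD,\dif q)$, then $P_n\phi\to\phi$ in $L^p(\calD,\dif q)$.
\end{lemma}

\begin{proof}
For continuous $\phi$ this follows from uniform continuity. Continuous functions are dense, and
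every $P_n$ is a contraction by Jensen's inequality.
\end{proof}

\begin{theorem}\label{thm:MAIN}
Let $X$ solve \eqref{eqn:MODEL} and put $S_n=\frac12\sum_{i=2}^n\ell_i\osq$.
\begin{enumerate}
\item[(i)] We have $\FIM(\bftau^{(n)})-\FIM_\infty-S_n\to\0$.
\item[(ii)] If $s$ is absolutely continuous on $\calD$, then
$\FIM(\bftau^{(n)})-\FIM_\infty-\TheRest(\bftau^{(n)})\to\Corr$, where
\begin{equation}\label{eqn:CORRECTION}
\Corr=\frac12\int_\calD\big(s\,\dot b\T+\dot b\,s\T\big)\dif t
-\frac14\big[s(T^*)\osq-s(T_*)\osq\big].
\end{equation}
\item[(iii)] With no condition on $s$, assertion \eqref{eqn:CLAIM} holds in all blocks other than
$\bftheta_2\theta_3$, $\theta_3\bftheta_2$ and $\theta_3\theta_3$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The term $i=1$ of \eqref{eqn:EXACT} equals the first two terms of \eqref{eqn:LIMIT}. Put
$u=h'/q'$ and $v=\dot b/q'$. By \eqref{eqn:DERIVATIVES}, the integral in \eqref{eqn:LIMIT} is
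$\int_\calD(u\osq+qv\osq)\dif q$. It is finite and $q\geq q(T_*)>0$ on $\calD$, so
$u,v\in L^2(\calD,\dif q)$. On $J_i$ we have $P_nu=\Delta h_i/\Delta q_i$ and
$P_nv=\Delta\dot B_i/\Delta q_i$. The step function $q^{(n)}$ equal to $q_{i-1}$ on $J_i$ tends
uniformly to $q$. Lemma~\ref{lem:AVERAGES} with $p=2$ now gives
\begin{align*}
\sum_{i=2}^n\frac{(\Delta h_i)\osq+q_{i-1}(\Delta\dot B_i)\osq}{\Delta q_i}
&=\int_\calD\big[(P_nu)\osq+q^{(n)}(P_nv)\osq\big]\dif q\\
&\to\int_\calD\big[u\osq+qv\osq\big]\dif q .
\end{align*}
What is left of \eqref{eqn:EXACT} is $S_n$.

(ii) Now $k$ is absolutely continuous, with $k'=s'-2\dot b$. On $J_i$ put
$w_n=(q-q_{i-1})/\Delta q_i$. This function rises from $0$ to $1$ on each cell and is linear in
$q$, so $P_nw_n=\frac12$. By \eqref{eqn:ELL} and integration by parts,
\begin{equation*}
r_i:=s_i-\ell_i=k_i-\int_{J_i}k\,\dif w_n=\int_{J_i}w_nk'\,\dif t .
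\end{equation*}
With $c_i=s_i-r_i/2$, the difference of squares factors as
\begin{equation}\label{eqn:SQUARES}
S_n-\TheRest(\bftau^{(n)})=-\frac12\sum_{i=2}^n\big(c_ir_i\T+r_ic_i\T\big).
\end{equation}
Since $k'$ is integrable, $\max_i|r_i|\to0$, and the step function with values $c_i$ tends
uniformly to $s$. Writing $\phi=s\,(k')\T/q'\in L^1(\calD,\dif q)$, we obtain
\begin{align*}
\sum_{i=2}^nc_ir_i\T&=\int_\calD w_n\phi\,\dif q+\ord(1)
=\int_\calD w_nP_n\phi\,\dif q+\ord(1)\\
&=\frac12\int_\calD\phi\,\dif q+\ord(1).
\end{align*}
The second equality is Lemma~\ref{lem:AVERAGES} with $p=1$, and the third uses $P_nw_n=\frac12$.
So \eqref{eqn:SQUARES} tends to $-\frac14\int_\calD[s\,(k')\T+k's\T]\dif t$, which equals $\Corr$.
Adding (i) proves (ii).

(iii) The $\thI\thI$ block is the information matrix of the model in which $\theta_3$ is known. In
that model $s=\0$, so (ii) applies with $\Corr=\0$. The rows and columns of $X_0$ and $\bftheta_1$
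vanish in both $S_n$ and $\TheRest$, because $b$ and $\sigma$ do not involve these parameters.
There \eqref{eqn:CLAIM} is the same as (i).
\end{proof}

For absolutely continuous $s$, then, assertion \eqref{eqn:CLAIM} holds exactly when $\Corr=\0$. The
original proof loses $\Corr$ where it replaces $\ell_i$ by $s_i$. For smooth coefficients each error
$r_i$ is of order $\Delta t_i$, but the sum of the errors need not vanish. The second term of
\eqref{eqn:CORRECTION} can be absorbed in $\TheRest$ by replacing $s_i\osq$ with
$(s_{i-1}\osq+s_i\osq)/2$. The first term also affects the block $\bftheta_2\theta_3$, in which
$\TheRest$ is zero.

The condition on $s$ in (ii) cannot be dropped. Take $a=b=0$, $\sigma^2=\Euler^{\theta_3s(t)}$ and
$\theta_3^*=0$, where $s$ is the indicator of $[c,\infty)$ and $T_*<c<T^*$. By
\eqref{eqn:EXACT}, the $\theta_3\theta_3$ entry on the left of \eqref{eqn:CLAIM} is $-1/2$ if $c$ is
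a design point and $-3/8$ if $c$ is the midpoint of a cell. It has no limit along designs that
alternate between these cases.

The application to design is not affected. The ultimate efficiency of $\bftau$ for an information
function $\Phi$ is $\Phi[\FIM_{\mathrm I}(\bftau)]/\Phi[\{\FIM_\infty\}_{\thI\thI}]$, where
\begin{equation*}
\FIM_{\mathrm I}=\{\FIM\}_{\thI\thI}
-\{\FIM\}_{\thI\theta_3}\{\FIM\}_{\theta_3\theta_3}^{-1}\{\FIM\}_{\theta_3\thI}
\end{equation*}
is the information about $\thI$ when $\theta_3$ is a nuisance parameter. The next statement
justifies the denominator with no smoothness in $t$.

\begin{corollary}\label{cor:EFFICIENCY}
Unless $s$ vanishes almost everywhere on $\calD$, we have
$\{\FIM(\bftau^{(n)})\}_{\theta_3\theta_3}\to\infty$ and
$\FIM_{\mathrm I}(\bftau^{(n)})\to\{\FIM_\infty\}_{\thI\thI}$.
\end{corollary}

\begin{proof}
By \eqref{eqn:ELL} and Lemma~\ref{lem:AVERAGES}, the step function with values $\ell_i$ tends to
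$2\dot B+k=s$ in $L^1(\calD,\dif q)$. So $\sum_{i\geq2}|\ell_i|\Delta q_i$ has a positive limit,
whereas $\sum_{i\geq2}(\Delta q_i)^2\to0$. The Cauchy--Schwarz inequality forces
$\sum_{i\geq2}|\ell_i|^2\to\infty$. Parts (i) and (iii) give $\{S_n\}_{\thI\thI}\to\0$. Hence
$\lambda_n=\{S_n\}_{\theta_3\theta_3}\to\infty$ and, by Cauchy--Schwarz again,
$\{S_n\}_{\thI\theta_3}=\ord(\lambda_n^{1/2})$. By (i), $\FIM(\bftau^{(n)})-S_n$ is bounded, so the
term subtracted in $\FIM_{\mathrm I}$ tends to zero. Part (iii) completes the proof.
\end{proof}

\section{Example: a Gompertz process}\label{sec:EXAMPLE}

\citet{LACKO_2013} calls a process $G$ of Ornstein-Uhlenbeck type if $X(t)=\varphi(t,G(t))$ solves
\eqref{eqn:MODEL} for a smooth $\varphi$ that is free of $\bftheta$ and bijective in its second
argument. The samples of $G$ and $X$ then have the same score, so all the results above hold for
$G$.

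His example is the growth model $\dif G=(\rho G-\delta G\ln G)\dif t+\gamma G\,\dif W$, with
$\delta,\gamma>0$ and $G(0)>0$ known. Here $X=\ln G$ has $a=\rho-\gamma^2/2$, $b=-\delta$ and
$\sigma=\gamma$. For $\bftheta=(\rho,\delta,\gamma)\T$ we get $\dot b=(0,-1,0)\T$ and
$s=(0,0,2/\gamma)\T$. The only nonzero entries of \eqref{eqn:CORRECTION} are
\begin{equation*}
\{\Corr\}_{\delta\gamma}=\{\Corr\}_{\gamma\delta}=-\frac{T^*-T_*}{\gamma}.
\end{equation*}
This value can be checked directly. Over a step of length $d$ the conditional variance is
$\gamma^2(1-\Euler^{-2\delta d})/(2\delta)$. Its logarithmic derivatives in $\gamma$ and $\delta$ are
$2/\gamma$ and $-d+\mathrm{O}(d^2)$. Each step therefore adds $-d/\gamma+\mathrm{O}(d^2)$ to
$\{S_n\}_{\delta\gamma}$ and nothing to $\{\TheRest\}_{\delta\gamma}$. So \eqref{eqn:CLAIM} fails in
this model too. By Corollary~\ref{cor:EFFICIENCY}, the $(\rho,\delta)$ block of \eqref{eqn:LIMIT}
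is nevertheless the correct benchmark for its sampling designs.

\end{document}
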